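# Personalized Dose Finding with Screening: The Minimax Trade-off Between Patients Screened and Patients Treated

Claude

*Autonomous unpublished manuscript*

## Abstract

Recording a patient's covariates is usually much cheaper than treating that patient in a trial. We determine how far screening can replace treatment when the goal is an individualized dose rule. Suppose that $N$ patients arrive in sequence and at most $n$ are treated, with enrollment and dosing both adaptive. The dose is scalar, rewards are bounded, and the covariates have a bounded density on $[0,1]^d$. The mean reward is Lipschitz in the dose, and the optimal rule lies in a known Besov ball of smoothness $\alpha$. We prove that, up to arbitrarily small powers of $n$, the minimax regret is

$$\max\Big\{n^{-1/3},\ \ n^{-1/(2+d/\alpha)},\ \ (nN^d)^{-1/\{3(d+1)+d(d-1)/\alpha\}}\Big\}.$$

Consequently, screening improves the exponent exactly when $d\ge2$ and $\alpha>2d/(d+1)$. When $\alpha\ge d$, polynomial screening makes the exponent for a personalized rule equal to that for a single common dose. The upper bound is attained by outcome weighted learning in a bounded number of stages. The lower bound holds for every sequential design and rests on a moment inequality of Radon transform type.

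**Keywords:** Adaptive Enrichment; Dose Finding; Individualized Dose Rule; Minimax Regret; Selective Sampling

## 1 Introduction

The best dose of a drug often varies between patients. An individualized dose rule (IDR) assigns a dose to each covariate profile, and its regret is the mean reward it loses relative to the optimal rule. Chen, Zeng and Kosorok (2016) proposed to learn an IDR from a trial with continuously randomized doses, using outcome weighted learning (O-learning; Zhao et al., 2012). Their theory needs no smoothness of the mean reward in the covariates. When the mean reward is Lipschitz in the dose and the optimal rule has smoothness $\alpha$ in $d$ covariates, they report a regret of order $n^{-1/(4+3d/\alpha)}$. Their proposal raises a design question: which trial learns the rule from the fewest treated patients?

Much later work takes the design as given (Luedtke and van der Laan, 2016; Kallus and Zhou, 2018; Ai et al., 2024). Adaptive dosing has been studied in the bandit literature. A single dose can be learned with regret $n^{-1/3}$, and no faster (Kleinberg, 2004; Bubeck et al., 2011). Cesa-Bianchi et al. (2017) obtain average regret $n^{-1/(3+d)}$ against Lipschitz rules and note that no matching lower bound was known to them. The bound of Krishnamurthy et al. (2020), combined with a covering argument, gives $n^{-1/(3+d/\alpha)}$. These rates omit logarithms, and all these procedures treat every arriving patient.

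A trial can also choose whom to treat, as in adaptive enrichment (Simon and Simon, 2013). Camilleri et al. (2021) characterize the trade-off between arrivals and measurements for best-arm identification in a linear model, and we adopt their arrival protocol. Shahverdikondori et al. (2026) quantify the gain from selecting among finitely many contexts. In nonparametric problems a gain is far from automatic: choosing the design points does not improve the minimax rate of Hölder regression (Castro et al., 2005).

In this paper, we find the minimax exponent for every $\alpha$, every $d$ and every pair of budgets, under conditions (C1)–(C3) below. We identify an obstacle that, to our knowledge, is new. To locate a narrow range of good doses in a group of similar patients, a trial must guess the slope of the optimal rule as well as its level. For $d\ge2$ and $\alpha>2d/(d+1)$, this search determines the rate of every trial without screening, and produces the effective dimension $d(d-1)/(d+1)$. Screening lowers its cost, even when the covariates are uniform.

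Several tools are borrowed. Hierarchies of rules appear in Cesa-Bianchi et al. (2017). The idea of evaluating the best rule in a class by learning it on a few small regions is due to Blum and Hu (2018) and Backurs et al. (2020). We evaluate nested averages by multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023). Our geometric lemma adapts the moment calculation of Drury (1984) for the Radon transform.

Section 2 gives the model and a recursive form of the value function. Section 3 describes the trial, and Section 4 states the results. Section 5 treats misspecified rule classes, and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Individualized dose rules and trials with screening

Let $X\in[0,1]^d$ be the covariates. A patient with $X=x$ who is assigned dose $a\in[0,1]$ has a reward $R\in[0,1]$ with mean $Q(x,a)$. The value of a rule $f$ is $\mathcal V(f)=E\,Q(X,f(X))$. Fix known constants $\alpha>0$, $\beta\in[1,2]$ and $C_0\ge1$, and assume:

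**(C1)** $X$ has a density bounded by $C_0$.

**(C2)** There is a rule $f_{opt}$ such that, for all $x$ and $a$,
$$0\le Q(x,f_{opt}(x))-Q(x,a)\le C_0|a-f_{opt}(x)|^\beta .$$

**(C3)** $\omega(f_{opt},u)\le C_0u^\alpha$ for all $u>0$, where $\omega$ is the modulus of smoothness of order $\lfloor\alpha\rfloor+1$ in $L^\beta([0,1]^d)$.

Condition (C3) describes a ball in the Besov space $B^\alpha_{\beta,\infty}$. The case $\beta=1$ covers the smoothness conditions of Chen et al. (2016). The case $\beta=2$ covers dose-response curves with a bounded second derivative and an interior optimum.

In an *$(n,N)$-trial*, $N$ independent patients arrive in sequence. After seeing $X_t$, the investigator either releases the patient permanently or assigns a dose $A_t$ and observes $R_t$. The decision may use all earlier data and auxiliary randomness. At most $n\le N$ patients are treated, and any measurable rule $\hat f$ may be reported. The minimax regret is

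$$\mathcal R(n,N)=\inf_{\text{trials}}\ \sup_{\text{(C1)–(C3)}}E\{\mathcal V(f_{opt})-\mathcal V(\hat f)\}.$$

We write $\mathcal R_0(n,N)$ for the same quantity when enrollment and dosing may not depend on rewards. Define

$$\alpha_*=\frac{2d}{d+1},\qquad D=d-\alpha_*=\frac{d(d-1)}{d+1},\qquad m=(nN^d)^{1/(d+1)},$$

$$\phi_*=\max\big\{n^{-1/(2\beta+1)},\ n^{-1/(2\beta+d/\alpha)},\ m^{-1/(2\beta+1+D/\alpha)}\big\}.\tag{1}$$

### 2.2 Why screening can help

The following heuristic explains the third term of (1) and is not used in the proofs. Take $\beta=1$ and $\alpha>1$. Suppose $Q$ is flat except for a ridge of height and width $\phi$ along the graph of $f_{opt}$. Seeing the ridge requires about $\phi^{-2}$ observations on it, within a cube of side $\ell=\phi^{1/\alpha}$. Such a cube receives $N\ell^d$ arrivals, enough to search a band of doses of width $w=N\ell^d\phi^3$.

If $w<\ell$, the band contains the ridge only if its level and its $d$ slopes are all nearly right. This has probability about $w(w/\ell)^d$. Each attempt treats $w\phi^{-3}$ patients, so the first success costs $n\approx\phi^{-3}(\ell/w)^d$. Equivalently, $m\approx\phi^{-3-D/\alpha}$.

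### 2.3 A recursive value function

Fix an integer $J\ge1$ and a large integer $M$. Set

$$L_i=M^{-i},\qquad \ell=L_J,\qquad\phi=\ell^\alpha,\qquad\varepsilon=\phi^\beta,\qquad\lambda=\log(1/\phi).$$

Constants $c,C$ may change between lines and depend only on $d,\alpha,\beta,C_0,J$. For $0\le i\le J$, partition $[0,1]^d$ into *level-$i$ cubes* of side $L_i$. A cube of level $i<J$ has $M^d$ children. Cubes of level $J$ are *leaves*.

Let $\Theta$ be the set of polynomials of total degree at most $\lfloor\alpha\rfloor$ with coefficients in $\phi\mathbb Z\cap[-\phi^{-2},\phi^{-2}]$. Thus $\log|\Theta|\le C\lambda$.

We use the following form of Whitney's theorem (see DeVore, 1998, Section 6). For the partition into cubes $B$ of side $L$, the best $L^\beta(B)$ approximations $P_B$ of this degree satisfy $\sum_B\int_B|f-P_B|^\beta\le C\omega(f,L)^\beta$. For $f=f_{opt}$, equivalence of norms gives $\sup_B|P_B|\le C$, so the coefficients of $P_B$ are at most $C/\phi$ in size when $L\ge\ell$. Rounding them gives $\theta_B\in\Theta$ with

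$$\sum_{B\text{ of level }i}\int_B|f_{opt}-\theta_B|^\beta\le CL_i^{\alpha\beta}.\tag{2}$$

Let $B_0\supset\dots\supset B_i=B$ be nested cubes of levels $0,\dots,i$. A *chain* at $B$ is any $\boldsymbol\theta=(\theta_0,\dots,\theta_i)\in\Theta^{i+1}$. Its *roughness* is the least $y\in\{1,2,4,\dots\}$ such that

$$\sup_{B_u}|\theta_u-\theta_{u-1}|\le yL_u^\alpha\quad(0\le u\le i),\qquad\theta_{-1}=0 .$$

Roughness takes at most $C\lambda$ values. A chain at a leaf $S$ prescribes the dose $f_{S,\boldsymbol\theta}(x)=\big[y\phi\lfloor\theta_J(x)/(y\phi)\rfloor\big]$, where $[\cdot]$ truncates to $[0,1]$. Write $\boldsymbol\theta\theta$ for the chain extended by $\theta$, and define

$$U(S,\boldsymbol\theta)=\ell^{-d}E\big[Q(X,f_{S,\boldsymbol\theta}(X))\mathbf 1\{X\in S\}\big],$$

$$U(B,\boldsymbol\theta)=M^{-d}\sum_{B'\text{ child of }B}\ \max_{\theta\in\Theta}U(B',\boldsymbol\theta\theta).$$

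These numbers lie in $[0,C_0]$. Put $U^*=\max_\theta U([0,1]^d,\theta)$.

**Lemma 1**—*Under (C1)–(C3), $U^*\ge\mathcal V(f_{opt})-CM^{\alpha\beta}\varepsilon$.*

*Proof:* Use the chains formed by the $\theta_B$, and let $y_S$ be the roughness at leaf $S$. By (2) and equivalence of norms on polynomials,

$$\sum_{B\text{ of level }i}|B|\sup_B|\theta_B-\theta_{\mathrm{parent}(B)}|^\beta\le C(ML_i)^{\alpha\beta},$$

where the parent term is zero for $i=0$. Hence $\sum_S|S|y_S^\beta\le CM^{\alpha\beta}$. The resulting rule has value at most $U^*$. By (C1) and (C2), its regret is at most $C\sum_S\int_S(|f_{opt}-\theta_S|+y_S\phi)^\beta\le CM^{\alpha\beta}\varepsilon$. ∎

## 3 Computational Algorithm

The trial has stages $j=0,\dots,J$. Stage $j$ chooses the polynomial of level $j$ in every level-$j$ cube. A parameter $s\in[\min(\alpha,1),\min(\alpha,\alpha_*)]$ controls the amount of screening. Put $b=s+d(s-1)_+$. Since $s\le\alpha_*$, we have $b\le d$.

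### 3.1 Grouping chains by dose and slope

Consider stage $j$ and a level-$j$ cube whose ancestors have received $\hat\theta_0,\dots,\hat\theta_{j-1}$, with $\hat\theta_{-1}=0$. Within this cube, we consider only chains that extend these choices. For $i\ge j$, let $w_i=L_j^{\alpha-s}L_i^s$.

Take a chain of roughness $y$ at a level-$i$ cube $B$ with center $x_B$, and let $p=\theta_i-\hat\theta_{j-1}$. Its *label* is $(y,k_0,k_1)$, where

$$k_0=\Big\lfloor\frac{p(x_B)}{yw_i}\Big\rfloor\in\mathbb Z,\qquad k_1=\Big\lfloor\frac{L_i\nabla p(x_B)}{yw_i}\Big\rfloor\in\mathbb Z^d .$$

The label determines the affine function $\bar p(x)=yw_i\{k_0+k_1\cdot(x-x_B)/L_i\}$. The *successors* of a label at a child $B'$ are the labels of all one-step extensions to $B'$ of chains that carry it.

**Lemma 2**—*(a) On $B$, $|p-\bar p|+L_i|\nabla p-\nabla\bar p|\le Cyw_i$. (b) There are at most $C\lambda$ labels at a level-$j$ cube. Each label has at most $C\lambda M^b$ successors at each child.*

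Labels therefore multiply by about $M^b$ per level, while cubes multiply by $M^d$. This leaves room to test different labels on different patients.

### 3.2 Estimating the recursive value

A *task* consists of a cube $B$, a label, and an integer precision $k\ge0$. It returns an estimate $\hat U(B,\boldsymbol\theta)$ for every chain with that label. Each task uses fresh randomness and fresh patients.

*Tasks at a leaf $S$.* Note that $w_J/\phi=(L_j/\ell)^{\alpha-s}\ge1$. By Lemma 2(a), for every chain with the given label, $\lfloor\theta_J(x)/(y\phi)\rfloor$ lies in a set of $H\le C(L_j/\ell)^{\alpha-s}$ consecutive integers centered at $\lfloor(\hat\theta_{j-1}+\bar p)(x)/(y\phi)\rfloor$.

Enroll a Poisson process of patients with intensity $4^kH\ell^{-d}P_X|_S$. For each patient, draw $Z$ uniformly from this set of integers and give the dose $[y\phi Z]$. Return the outcome weighted sum

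$$\hat U(S,\boldsymbol\theta)=4^{-k}\sum_{\text{patients}}R\,\mathbf 1\{Z=\lfloor\theta_J(X)/(y\phi)\rfloor\}.\tag{3}$$

*Tasks at other cubes.* For each $u=0,\dots,k$, draw $4^{k-u}$ children of $B$ uniformly with replacement. For each draw $B'$ and each successor label at $B'$, open a task of precision $u$ and, if $u\ge1$, another of precision $u-1$. Let $G^+$ and $G^-$ be the values of $\max_\theta\hat U(B',\boldsymbol\theta\theta)$ at these two precisions, with $G^-=0$ when $u=0$. Return

$$\hat U(B,\boldsymbol\theta)=\sum_{u=0}^k4^{u-k}\sum_{\text{draws for }u}(G^+-G^-).\tag{4}$$

### 3.3 Running the trial

In stage $j$, open a task of precision $\lceil\log_2(1/\varepsilon)\rceil$ for every level-$j$ cube and each of its labels. All resulting tasks can be drawn before the stage enrolls anyone.

Then screen a Poisson number of patients with mean

$$N'=\lambda^{C_1}M^d\varepsilon^{-2}\ell^{s-\alpha-d},\tag{5}$$

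where $C_1$ is a sufficiently large constant. Send a patient in leaf $S$ to any given task of precision $k$ at $S$ with probability $4^kH\ell^{-d}/N'$. Release the patient with the remaining probability. Poisson thinning gives the tasks independent samples with the required intensities, without knowledge of $P_X$. At the end of the stage, extend the chain in each level-$j$ cube by a maximizer of $\hat U$.

After stage $J$, report the rule prescribed by the chosen chains. If the routing probabilities in some leaf sum to more than one, or if a budget would be exceeded, stop and report any rule.

### 3.4 Tuning parameter selection

Let $\ell_*=\phi_*^{1/\alpha}$, $J_0=\lceil(d+1)/(2\alpha\beta)\rceil$ and $M=\lfloor\ell_*^{-1/(J+J_0)}\rfloor$. If $\alpha\le1$, take $s=\alpha$. Otherwise take $s=\max(1,s_0)$, where $s_0$ solves $N=\phi_*^{-2\beta}\ell_*^{s_0-\alpha-d}$. For fixed $J,d,\alpha,\beta$, the numbers of chains, tasks and screened patients are polynomial in $n$, and so is the computation.

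## 4 Theoretical Results

Our first result is a benchmark for trials that do not respond to outcomes. Its proof uses standard arguments.

**Theorem 1**—*Under (C1)–(C3), for all $2\le n\le N$,*

$$c\,n^{-\beta/(2\beta+1+d/\alpha)}\le\mathcal R_0(n,N)\le C(\log n)\,n^{-\beta/(2\beta+1+d/\alpha)} .$$

*Proof:* The lower bound is in Appendix B. For the upper bound, take $J=1$ and choose $M$ so that $n\phi\ell^d\asymp\varepsilon^{-2}$. Randomize the first $n$ patients uniformly over the $O(1/\phi)$ doses $[\phi z]$, $z\in\mathbb Z$. In each leaf, maximize the inverse probability weighted value over the rules $[\phi\lfloor\theta/\phi\rfloor]$, $\theta\in\Theta$.

By (2), the approximation error is at most $C\varepsilon$. By Bernstein's inequality and a union bound, the expected maximal estimation error in one leaf is at most $C\{(\lambda\ell^d/(n\phi))^{1/2}+\lambda/(n\phi)\}$. Summing over the $\ell^{-d}$ leaves gives at most $C\lambda\varepsilon$. ∎

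Screening alone therefore does not change the exponent. Our main result describes what it achieves together with adaptation.

**Theorem 2**—*Assume (C1)–(C3), and let $\phi_*$ be given by (1). For every $\eta>0$, there are constants $c_\eta,C_\eta>0$, depending also on $d,\alpha,\beta,C_0$, such that for all $2\le n\le N$,*

$$c_\eta\,n^{-\eta}\phi_*^\beta\le\mathcal R(n,N)\le C_\eta\,n^{\eta}\phi_*^\beta .$$

*For large $n$, the upper bound is attained by the trial of Section 3, with $J$ independent of $n$ and $N$. The lower bound remains valid if $X$ is known to be uniform, $R$ is binary, $Q$ is 1-Lipschitz in the dose, and (C3) holds in the supremum norm.*

The upper bound is proved in Appendix A. The first two terms of the lower bound are classical in form and are proved in Appendix B. The third is proved in Appendix C. Taking $\beta=1$ gives the formula in the abstract.

**Corollary 1**—*Under (C1)–(C3), with rates understood up to factors $n^{o(1)}$:*

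*(a) Without screening, the minimax regret is $n^{-\beta/(2\beta+d/\alpha)}$ for $\alpha\le\alpha_*$, and $n^{-\beta/(2\beta+1+D/\alpha)}$ for $\alpha\ge\alpha_*$.*

*(b) With unlimited screening, it is $n^{-\beta/\{2\beta+\max(1,d/\alpha)\}}$.*

*(c) These exponents differ if and only if $d\ge2$ and $\alpha>\alpha_*$. In that case, $N\asymp n^{1+\gamma}$ attains the exponent in (b) if and only if*

$$\gamma\ge\gamma_*=\frac{(d+1)\min(\alpha/d,1)-2}{2\alpha\beta+\max(\alpha,d)} .$$

*Proof:* In (1), use $m\asymp n^{1+\gamma d/(d+1)}$ and the identity $1+D/\alpha-\max(1,d/\alpha)=\{\min(\alpha,d)-\alpha_*\}/\alpha$. ∎

For $\alpha\ge d$, the rate in (b) is the rate for learning one common dose. Table 1 gives some examples.

**Table 1.** Exponent $r$ in the regret $n^{-r}$, for $\beta=1$.

| $(d,\alpha)$ | Bound of Chen et al. | Best design ignoring outcomes | Best adaptive design, $N=n$ | Best adaptive design with screening | $\gamma_*$ |
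|---|---|---|---|---|---|
| (2, 1) | 1/10 | 1/5 | 1/4 | 1/4 | not needed |
| (2, 2) | 1/7 | 1/4 | 3/10 | 1/3 | 1/6 |
| (3, 2) | 2/17 | 2/9 | 4/15 | 2/7 | 2/21 |
| (5, 5) | 1/7 | 1/4 | 3/11 | 1/3 | 4/15 |

## 5 Extension to Misspecified Rule Classes

The upper bound uses (C2) and (C3) only through Lemma 1. That lemma uses only the right-hand inequality of (C2). If $Q$ is Lipschitz in the dose, this inequality holds with $\beta=1$ for any rule in place of $f_{opt}$. We obtain the following.

**Corollary 2**—*Assume (C1), and let $Q$ be $C_0$-Lipschitz in the dose. For every $\eta>0$, the trial of Theorem 2 with $\beta=1$ satisfies $E\,\mathcal V(\hat f)\ge\mathcal V(f)-C_\eta n^\eta\phi_*$ for every rule $f$ that obeys the bound in (C3).*

The optimal rule itself need not be smooth here.

## 6 Discussion

Under (C1)–(C3), the number screened affects the minimax exponent only through the product $nN^d$. While the third term of (1) dominates, multiplying $N$ by a factor is worth as much as multiplying $n$ by the $d$th power of that factor.

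The results concern worst-case exponents. The constants of our trial grow quickly with $J$, and we make no claim about its performance in small samples. The trial uses $\alpha$ and $\beta$, and it reports a piecewise rule that need not lie in the Besov ball. We have not determined the subpolynomial factor in Theorem 2.

The lower bound uses sequential arrivals, so it does not cover a registry whose covariates are all visible in advance. Its dose-response curves also oscillate near the optimum, and unimodal curves may admit faster rates. These two settings, and combinations of several drugs, are natural next problems.

# APPENDIX

## A The upper bound in Theorem 2

### A.1 Proof of Lemma 2

By scaling and equivalence of norms, derivatives of order $r$ of $\theta_u-\theta_{u-1}$ are bounded by $CyL_u^{\alpha-r}$ on $B_u$. Since $s\le\min(2,\alpha)$, for $j\le u\le i$ we have

$$L_i^2L_u^{\alpha-2}=L_i^s(L_i/L_u)^{2-s}L_u^{\alpha-s}\le w_i .$$

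So the second derivatives of $p$ on $B$ are at most $Cyw_i/L_i^2$. Taylor's theorem gives (a).

At level $j$ we have $|p|+L_j|\nabla p|\le Cyw_j$, which leaves at most $C$ labels for each $y$.

Now extend a chain from level $i$ to a child. The new roughness is some $y'\ge y$. On the child, $p$ changes by at most $y'L_{i+1}^\alpha\le y'w_{i+1}$, and $\nabla p$ changes by at most $Cy'w_{i+1}/L_{i+1}$. Fix the old label and $y'$. By (a), the new $k_0$ has at most $CM^s$ values, and each coordinate of the new $k_1$ has at most $C(M^{s-1}+1)$ values. This proves (b). ∎

### A.2 Accuracy

First consider the ideal experiment in which every leaf task receives its Poisson sample, regardless of budgets. Condition on earlier stages, and let $\|\cdot\|$ be the $L^r$ norm with $r=\lceil\lambda\rceil$. We claim that every task of precision $k$ at level $i$ satisfies

$$\|\hat U-U\|\le e_i2^{-k},\qquad\text{where }1\le e_i\le\lambda^C.\tag{6}$$

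The estimator (3) is unbiased. It equals $4^{-k}$ times a compound Poisson sum with jumps in $[0,1]$ and rate at most $C_04^k$. Bernstein's inequality therefore allows $e_J=C\lambda$.

Suppose (6) holds at level $i+1$. Since $|\Theta|^{1/r}\le C$, a draw for index $u$ in (4) satisfies

$$\|G^\pm-\max_\theta U(B',\boldsymbol\theta\theta)\|\le Ce_{i+1}2^{-u}.$$

Thus $\|G^+-G^-\|\le Ce_{i+1}2^{-u}$. The variable $G^-$ for index $u$ has the same law as $G^+$ for index $u-1$. The means in (4) therefore telescope, and the bias is at most $Ce_{i+1}2^{-k}$.

By the Marcinkiewicz–Zygmund inequality, the centered average for index $u$ has norm at most $C\sqrt r\,2^{u-k}e_{i+1}2^{-u}$. Since $k\le C\lambda$, we may take $e_i=C\lambda^{3/2}e_{i+1}$. This proves (6).

Let $\Phi_j$ be the average of $U$ over the chosen chains at level $j$, and let $\Phi_{-1}=U^*$. Exact maximization in stage $j$ would give $\Phi_j=\Phi_{j-1}$. By (6) and $|\Theta|^{1/r}\le C$, we get $E(\Phi_{j-1}-\Phi_j)\le\lambda^C\varepsilon$. Finally, $\Phi_J=\mathcal V(\hat f)$. With Lemma 1,

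$$E\{\mathcal V(f_{opt})-\mathcal V(\hat f)\}\le\lambda^CM^{\alpha\beta}\varepsilon.\tag{7}$$

### A.3 Patients screened and treated

Give a task of precision $k$ the weight $4^k$. The *load* of a cube is the total weight of its tasks in the current stage. In stage $j$, each level-$j$ cube has load at most $C\lambda\varepsilon^{-2}$. By Lemma 2(b), the total weight grows by a factor of at most $C\lambda^2M^b$ per level.

Given the tasks at a cube, the load of one child is a sum of independent terms, one per draw. Each term is at most $C\lambda M^d\varepsilon^{-2}$. The mean of the sum is at most $C\lambda^2M^{b-d}\le C\lambda^2$ times the parent's load.

By Chernoff's bound, with probability at least $1-e^{-\lambda^2}$ the sum is at most twice its mean plus $\lambda^2$ times the bound on one term. A union bound and induction over levels show that, with probability at least $1-\varepsilon$, every leaf load in every stage is at most $\lambda^CM^d\varepsilon^{-2}$. Since $H\le C\ell^{s-\alpha}$, the routing probabilities in each leaf then sum to at most one, provided $C_1$ in (5) is large enough.

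Given the tasks, the number treated in stage $j$ is Poisson. By (C1), its mean is at most $C_0H$ times the total leaf weight, which gives the bound

$$\lambda^C\varepsilon^{-2}L_j^{-d}(L_j/\ell)^{b+\alpha-s}\le n':=\lambda^C\varepsilon^{-2}\max\{\ell^{-d},\ \ell^{-\alpha-d(s-1)_+}\}.\tag{8}$$

The inequality holds because a power of $L_j\in[\ell,1]$ is largest at an endpoint.

Suppose $N\ge2(J+1)N'$ and $n\ge2(J+1)n'$. By Poisson tail bounds, the actual and ideal experiments can be coupled to agree with probability at least $1-C\varepsilon$. Then (7) holds for the actual trial.

### A.4 Checking the tuning

Put $\varepsilon_*=\phi_*^\beta$. By (1),

$$n\ge\varepsilon_*^{-2}\max(\ell_*^{-\alpha},\ell_*^{-d}),\qquad N\ge m\ge\varepsilon_*^{-2}\ell_*^{-\alpha-D}.$$

For $\alpha>1$, the bound $N\ge n\ge\varepsilon_*^{-2}\ell_*^{-d}$ gives $s_0\le\alpha$, and the bound on $m$ gives $s_0\le\alpha_*$. So $s$ is admissible. We claim that

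$$N\ge\varepsilon_*^{-2}\ell_*^{s-\alpha-d},\qquad n\ge\varepsilon_*^{-2}\ell_*^{-\alpha-d(s-1)_+}.$$

Only the second inequality with $s=s_0>1$ needs an argument. It follows from $n=m^{d+1}/N^d$ and $(d+1)D=d(d-1)$.

The choice of $M$ gives $\ell_*M^{J_0}\le\ell\le C\ell_*M^{J_0}$, and hence $\varepsilon^{-2}\le\varepsilon_*^{-2}M^{-d-1}$. Also $M\to\infty$ as $n\to\infty$, uniformly in $N\ge n$, and $\lambda=\alpha J\log M$. By (5) and (8), both budgets hold for large $n$.

By (7), the regret is at most $\lambda^CM^{\alpha\beta(1+J_0)}\varepsilon_*$. Since $M\le n^{1/(\alpha J)}$, taking $J$ large proves the upper bound. Bounded $n$ is absorbed in $C_\eta$. ∎

## B Elementary lower bounds

In Appendices B and C, $X$ is uniform, $R$ is binary and $Y=2R-1$. Let $P_0$ be the law of the trial when $Q\equiv1/2$. The *core* of a cube is the concentric cube with half its side. Let $\chi_B$ be a rescaled copy of a fixed smooth function that equals one on the core of $B$ and is supported in the interior of $B$.

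Fix a small $c_0>0$. Take a nonzero, even, smooth function supported in $[-c_0,c_0]$. Let $\psi$ be a derivative of it of odd order at least $d$, scaled so that $|\psi|,|\psi'|,|\psi''|\le1/2$. Then $\psi$ is odd, and its Fourier transform satisfies $\hat\psi(\xi)=O(|\xi|^d)$ at zero. If $u_0$ maximizes $\psi$, then $\psi(u_0)-\psi(u)\le|u-u_0|^\beta$. Define

$$q_g(x,a)=\varepsilon\,\psi\big((a-g(x))/\phi\big).$$

For $\sigma=\pm1$, the curve $(1+\sigma q_g)/2$ is 1-Lipschitz in the dose and satisfies (C2) with optimum $g+\sigma u_0\phi$.

To verify (C3), let $r=\lfloor\alpha\rfloor+1$. Suppose a function is bounded by $Cc_0L^\alpha$ and its derivatives of order $r$ are bounded by $Cc_0L^{\alpha-r}$. Then its modulus in the supremum norm is at most

$$Cc_0\min(L^\alpha,u^rL^{\alpha-r})\le Cc_0u^\alpha.\tag{9}$$

Once $c_0$ has been chosen, other constants may depend on it. Below, $g$ ranges over a grid of constants in $[1/4,3/4]$ with spacing $\phi$, and $n_g$ counts treated patients with $|A-g|<\phi/2$.

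*First term of (1).* Let $2Q-1=q_g$, with $g$ uniform on the grid. The Kullback–Leibler divergence from $P_0$ is at most $C\varepsilon^2E_0n_g$, whose average over $g$ is at most $Cn\varepsilon^2\phi$. By Pinsker's inequality, the expected volume of $\{x:|\hat f(x)-g|<\phi/2\}$ is at most $C\phi+C(n\varepsilon^2\phi)^{1/2}$. Taking $\phi$ to be a small multiple of $n^{-1/(2\beta+1)}$ gives regret at least $c\varepsilon$.

*Second term of (1), and Theorem 1.* Fix $g$ and independent fair signs $\sigma_S$. Let $2Q-1=\sigma_Sq_g$ on the core of each leaf $S$, and let $Q=1/2$ elsewhere. The rule $g+u_0\phi\sum_S\sigma_S\chi_S$ is optimal, and it satisfies (C3) by (9).

For any rule, the losses on $S$ under the two values of $\sigma_S$ sum to $\varepsilon\psi(u_0)(\ell/2)^d$. The divergence caused by changing one sign, averaged over leaves and signs, is at most $C\varepsilon^2\ell^dEn_g$. By Assouad's argument, the Bayes regret is at least $c\varepsilon$ whenever $\varepsilon^2\ell^dEn_g$ is below a small constant.

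The bound $En_g\le n$ gives the second term of (1). If the design ignores rewards, the law of the doses does not depend on $Q$, so some $g$ has $En_g\le Cn\phi$. This gives the lower bound in Theorem 1. ∎

## C The lower bound involving screening

If $d=1$ or $\alpha\le\alpha_*$, the third term of (1) is dominated by the others, because $m\ge n$. So assume $d\ge2$ and $\alpha>\alpha_*$. In particular, $\alpha>1$.

Fix $\eta\in(0,1)$ and $J>3d/(\alpha\eta)$. Constants may now also depend on $\eta$. Let $M$ be the least multiple of 4, above a large constant, such that

$$m\,\varepsilon^2\phi\,\ell^D\le\kappa:=\phi^\eta.\tag{10}$$

Then $\phi\ge c\,m^{-1/(2\beta+1+D/\alpha-\eta)}$ and $N\le\phi^{-C}$. We show that every trial has Bayes regret at least $c\varepsilon$ under a suitable prior. This suffices, since $\eta$ is arbitrary and the third term of (1) matters only when $m\le n^C$, with $C$ independent of $\eta$.

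Put $\delta=\kappa^{1/3}$. The choice of $J$ gives $M^d\delta\to0$ as $M\to\infty$. After conditioning on auxiliary randomness, we may assume the design is deterministic.

### C.1 The prior

Call the unit cube *active*. Recursively, call a child of an active cube active if it lies in its parent's core. Let $\mathcal L$ be the lattice of affine functions $u+v\cdot x$ with $u\in\phi\mathbb Z$ and $v\in(\phi/\ell)\mathbb Z^d$. Its members take values in $\phi\mathbb Z$ on $\ell\mathbb Z^d$.

For each active $B$ of level $j<J$, draw an *increment* $h_B$ uniformly from those $h\in\mathcal L$ with

$$|h(\text{lower corner of }B)|\le c_0L_j^\alpha,\qquad|\nabla h|_\infty\le c_0L_j^{\alpha-1}.$$

Let $h_*$ be a further copy of the level-0 increment. Give each active leaf a fair sign $\sigma_S$. All these variables are independent. Put

$$g_B=\tfrac12+h_*+\sum_{B'\supsetneq B}h_{B'} .$$

Let $2Q-1=\sigma_Sq_{g_S}$ on the core of each active leaf, and let $Q=1/2$ elsewhere. These cores have total volume $2^{-d(J+1)}$. An optimal rule is

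$$\tfrac12+h_*+\sum_B\chi_Bh_B+u_0\phi\sum_S\sigma_S\chi_S .$$

For small $c_0$ it takes values in $[0,1]$, and (9), applied at each level, gives (C3).

Consider a pair $(B,g)$, where $B$ is active of level $j\le J$ and $g$ is a possible value of $g_B$. There are at most $\phi^{-C}$ such pairs. Write $K=L_j/\ell$ and $W=\lceil K^{\alpha-1}\rceil$. The *tube* of the pair is

$$T(B,g)=\{(x,a):x\in B,\ |a-g(x)|\le L_j^\alpha\}.$$

Partition $B$ into cubes $G$ of side $\ell/W$. The *boxes* of the pair are the sets

$$\{(x,a):x\in G,\ |a-g(x)-k\phi|\le\phi/2\},\qquad k\in\mathbb Z,\ |k|\le K^\alpha+1 .$$

They cover the tube.

Let $j<J$ and let $S\subset B$ be an active leaf. Given $g_B=g$, write $E_h$ and $P_h$ for averaging over the increments on the path from $B$ to $S$. The increment $h_B$ has at least $cK^\alpha$ equally likely heights and, independently, at least $cW^d$ equally likely gradients. For small $c_0$, the support of $q_{g_S}$ above $S$ lies in $T(B,g)$. Hence, for $x\in S$,

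$$\max_{\theta\in\mathcal L}P_h(g_S-g=\theta)\le CK^{-\alpha}W^{-d},\qquad E_h\,q_{g_S}(x,a)^2\le C\varepsilon^2K^{-\alpha}\mathbf 1_{T(B,g)}(x,a).\tag{11}$$

### C.2 A design rarely concentrates near a random hyperplane

**Lemma 3**—*Let $\nu$ be a fixed measure on $[0,1]^d\times\mathbb R$ whose $x$-marginal is at most $N$ times Lebesgue measure. Let $G\subset[0,1]^d$ be a cube of side $\rho$, let $g$ be a fixed function, and let $w\ge(\phi/2)\max(1,\rho/\ell)$. For $T=\{(x,a):x\in G,\ |a-g(x)-h_*(x)|\le w\}$,*

$$E\,\nu(T)^{d+1}\le C\lambda^dN^d\,(w\rho^D)^{d+1}\,\nu(G\times\mathbb R).$$

*Proof:* We first bound the probability that $d+1$ given points $(x_i,a_i)$, $0\le i\le d$, with $x_i\in G$, all lie in $T$.

Choose $x_G\in\ell\mathbb Z^d$ within distance $C\ell$ of $G$. Add to $h_*$ an independent affine function whose value at $x_G$ and gradient are uniform on $[0,\phi)\times[0,\phi/\ell)^d$. This changes $h_*$ by at most $Cw$ on $G$. The atoms of $h_*$ have mass at most $C\phi(\phi/\ell)^d$, so the coefficients of the sum have a bounded density with bounded support. At the cost of constants, we may therefore replace $h_*$ by $\xi_0+\xi\cdot x$, where $(\xi_0,\xi)$ is standard Gaussian.

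For $1\le i\le d$, let $\mathcal H_i\subset\mathbb R^d$ be a hyperplane through $x_0,\dots,x_{i-1}$, chosen as a function of those points. Given the earlier Gaussian values, the standard deviation of the value at $x_i$ is the distance from $(1,x_i)$ to the span of $(1,x_0),\dots,(1,x_{i-1})$. This is at least $\operatorname{dist}(x_i,\mathcal H_i)/\sqrt{d+1}$. The probability is therefore at most

$$Cw\prod_{i=1}^d\min\{1,\ w/\operatorname{dist}(x_i,\mathcal H_i)\}.$$

For every hyperplane $\mathcal H$, we have $\int_G\min\{1,w/\operatorname{dist}(x,\mathcal H)\}\,dx\le C\lambda w\rho^{d-1}$. Integrate $x_d,\dots,x_1$ in that order using the marginal bound, and then integrate $x_0$ against $\nu$. Since $d(d-1)=(d+1)D$, the result follows. ∎

Let $Z_t=(X_t,A_t)$ if patient $t$ is treated. Otherwise let $Z_t$ be a dummy point at which all functions vanish, and let $Y_t$ be an unobserved fair sign. Let $\mathcal F_t$ be generated by $(X_i,Y_i)_{i\le t}$.

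Let $\nu_t$ be the conditional law of $Z_t$ given $\mathcal F_{t-1}$, with the dummy point removed, and put $\bar\nu_t=\sum_{i\le t}\nu_i$. The $x$-marginal of $\bar\nu_N$ is at most $N$ times Lebesgue measure, and its expected total mass is at most $n$.

Call $(B,g)$ *exposed at time $t$* if

$$\bar\nu_t(T(B,g))>\lambda mL_j^{\alpha+D},$$

or if one of its boxes has $\bar\nu_t$-mass greater than

$$\mu_B=\lambda m\phi(\ell/W)^DK^{\alpha/(d+1)} .$$

Let $\tau(B,g)\in\{0,\dots,N\}$ be the last time at which the pair is not exposed. Then $\{t\le\tau(B,g)\}\in\mathcal F_{t-1}$.

Let $\bar P_0$ be the product of the prior and $P_0$. Under $\bar P_0$, the measure $\bar\nu_N$ is independent of $h_*$. Apply Lemma 3 and Markov's inequality to every tube and box. For boxes, the factor $K^{\alpha/(d+1)}$ in $\mu_B$ pays for the $O(K^\alpha)$ values of $k$. Summing over disjoint cubes at each level, and using $m^{d+1}=nN^d$, gives

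$$\sum_B\bar P_0\{\tau(B,g_B)<N\}\le C/\lambda.\tag{12}$$

### C.3 Ridges with different slopes are almost orthogonal

A design that avoids exposure could still combine weak evidence from many leaves. The next lemma limits this.

**Lemma 4**—*Let $(B,g)$ have level less than $J$, and let $S\subset B$ be an active leaf. Suppose $\nu$ gives every box of $(B,g)$ mass at most $\mu$. Then, for every real function $\zeta$ of the increments on the path from $B$ to $S$,*

$$\int_{S\times\mathbb R}\big(E_h[\zeta q_{g_S}]\big)^2d\nu\le C\varepsilon^2\mu K^{-\alpha}E_h\zeta^2 .$$

*Proof:* Rescale $S$ to $z\in[0,1]^d$, and write $a=g(x)+\phi a'$. Then $E_h[\zeta q_{g_S}]=\varepsilon F$, where

$$F(z,a')=\sum_{u\in\mathbb Z,\,v\in\mathbb Z^d}\gamma_{u,v}\,\psi(a'-u-v\cdot z)$$

is a finite sum with $|v|\le CW$. By (11) and the Cauchy–Schwarz inequality,

$$\sum\gamma_{u,v}^2\le CK^{-\alpha}W^{-d}E_h\zeta^2 .$$

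Put $\Gamma_v(\xi)=\sum_u\gamma_{u,v}e^{-i\xi u}$. The function $z\mapsto\sum_v\Gamma_v(\xi)e^{-i\xi v\cdot z}$ has period $2\pi/|\xi|$ in each coordinate. Cover $[0,1]^d$ by whole periods. Plancherel's identity in $a'$ and Parseval's identity in $z$ give

$$\int_{[0,1]^d\times\mathbb R}F^2\le C\int|\hat\psi(\xi)|^2\Big(1+\frac{2\pi}{|\xi|}\Big)^d\sum_v|\Gamma_v(\xi)|^2\,d\xi\le C\sum\gamma_{u,v}^2 .$$

The last step holds because $|\hat\psi(\xi)|^2(1+2\pi/|\xi|)^d\le C/(1+\xi^2)$ and each $\Gamma_v$ has period $2\pi$.

The same bound holds for all derivatives of $F$ of order at most $d+1$ in the variables $(Wz,a')$. Indeed, differentiation multiplies the coefficients by bounded factors and replaces $\psi$ by one of its derivatives. In these variables the boxes are unit cubes. Sobolev's inequality on each box therefore yields

$$\sum_{\text{boxes above }S}\ \sup_{\text{box}}F^2\le CW^d\sum\gamma_{u,v}^2 .$$

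The boxes cover the support of $F$. Multiplying by $\varepsilon^2\mu$ proves the lemma. ∎

### C.4 Stopped likelihood ratios

Define a *censored* experiment as follows. At time $t$, the mean of $Y_t$ is set to zero if some active $B\ni X_t$ has $t>\tau(B,g_B)$. Otherwise it is as in C.1.

For an active leaf, put $q_t(S,g)=q_g(Z_t)\mathbf 1\{X_t\in\operatorname{core}S\}$, and define

$$\Lambda_t^\pm(S,g)=\prod_{i\le t\wedge\tau(S,g)}\{1\pm Y_iq_i(S,g)\},\qquad\Lambda=\frac{\Lambda^++\Lambda^-}2,\qquad\Delta=\frac{\Lambda^+-\Lambda^-}2 .$$

For the other active cubes, define recursively

$$\Lambda_t(B,g)=E_{h_B}\prod_{B'\text{ active child of }B}\Lambda_{t\wedge\tau(B,g)}(B',g+h_B).$$

These are $P_0$-martingales. The prior average of the censored likelihood ratio is $E_{h_*}\Lambda_N([0,1]^d,\frac12+h_*)$.

For a sequence $x_t$, let $V(x)^2$ be the supremum of $\sum_k(x_{t_{k+1}}-x_{t_k})^2$ over increasing sequences of times. Note that

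$$V(xy)\le\sup|x|\,V(y)+\sup|y|\,V(x).\tag{13}$$

**Lemma 5**—*There is an event $\mathcal E\in\mathcal F_N$, with $P_0(\mathcal E)\to1$ as $M\to\infty$ uniformly over designs, on which $V(\Lambda(B,g))\le\delta$ for every pair $(B,g)$.*

*Proof:*

*Step 1: the event.* Let $\Xi$ be any of the martingales $\Lambda^\pm(S,g)$ or $\Lambda(B,g)$, and let $[\Xi]_t$ be the sum of its squared increments up to time $t$. Each increment is a fair sign times a function of $\mathcal F_{t-1}$ and $X_t$. The usual exponential supermartingale gives

$$P_0\{|\Xi_{t'}-\Xi_t|\ge x,\ [\Xi]_{t'}-[\Xi]_t\le v\}\le2e^{-x^2/(2v)} .$$

Apply this with $v=2^k\kappa\ell^d/N$, $k\ge0$, and $x^2=\lambda^2v/2$. Since $[\Xi]_N\le N4^N$, only $O(N+\lambda)$ values of $k$ are needed. Outside an event of probability $\phi^{-C}e^{-\lambda^2/4}$, all these martingales satisfy

$$(\Xi_{t'}-\Xi_t)^2\le\lambda^2\big([\Xi]_{t'}-[\Xi]_t+\kappa\ell^d/N\big)\qquad\text{for all }t<t' .$$

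Consequently,

$$V(\Xi_{\cdot\wedge t})^2\le\lambda^2\big([\Xi]_t+\kappa\ell^d\big)\qquad\text{for all }t.\tag{14}$$

For any adapted $\xi_t\in[0,1]$, the exponential of the partial sums of $\xi_t-2E_0(\xi_t|\mathcal F_{t-1})$ is a supermartingale. So with probability at least $1-e^{-\lambda^2}$,

$$\sum_t\xi_t\le2\sum_tE_0(\xi_t|\mathcal F_{t-1})+\lambda^2.\tag{15}$$

For every pair $(B,g)$, apply (15) to the two sequences

$$\mathbf 1\{t\le\tau(B,g),\ Z_t\in T(B,g)\}\qquad\text{and}\qquad\min\{1,\ \varepsilon^{-2}(\Lambda_t(B,g)-\Lambda_{t-1}(B,g))^2\}.$$

Let $\mathcal E$ be the event that all these inequalities and (14) hold. Its probability tends to one. The rest of the argument is deterministic on $\mathcal E$, with $M$ large.

By (10), (15), the definition of $\tau$, and $\lambda^2\varepsilon^2\le\kappa$,

$$\varepsilon^2\,\#\{t\le\tau(B,g):Z_t\in T(B,g)\}\le3\lambda\kappa K^{\alpha+D}.\tag{16}$$

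*Step 2: leaves.* For a leaf, (16) gives $\sum_{t\le\tau(S,g)}q_t^2\le3\lambda\kappa$. Up to and including the first time that $\Lambda^\pm$ exceeds 2, we have $[\Lambda^\pm]\le12\lambda\kappa$. By (14), there can be no such time. Therefore, for $\Xi=\Lambda^\pm$, and hence for $\Xi=\Lambda$ and $\Xi=\Delta$,

$$V(\Xi_{\cdot\wedge t})^2\le\lambda^2\Big\{4\sum_{i\le t\wedge\tau(S,g)}q_i(S,g)^2+\kappa\ell^d\Big\}\le\delta^2.\tag{17}$$

*Step 3: increments at other cubes.* Fix $(B,g)$ of level less than $J$, write $\tau=\tau(B,g)$, and assume the lemma for all smaller cubes. At each time, at most one factor changes in each product defining $\Lambda$. Unwinding the recursion, for $t\le\tau$ we get

$$\Lambda_t(B,g)-\Lambda_{t-1}(B,g)=Y_tF_t(Z_t).$$

Here $F_t=E_h[\zeta_t^Sq_{g_S}]$ above the core of each active leaf $S\subset B$, and $F_t=0$ elsewhere. The coefficient is

$$\zeta_t^S=\Delta_{t-1}(S,g_S)\prod_{S\subseteq B'\subsetneq B}\mathbf 1\{t\le\tau(B',g_{B'})\}\prod_{B''}\Lambda_{t-1}(B'',g_{B''}),$$

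where $B''$ ranges over the active siblings of the cubes $B'$ in the first product. In particular, $F_t$ is $\mathcal F_{t-1}$-measurable.

The first product is monotone in $t$. The second has at most $JM^d$ factors, each starting at one with $V\le\delta$. By (13), it is bounded by 2 and has $V\le1$. Also $\Delta_0=0$. Hence, on the time range $t\le\tau$, we have $|F_t|\le\varepsilon$ and $V(\zeta^S)\le CV(\Delta_{\cdot\wedge\tau}(S,g_S))$. Now (17), (11) and (16) give

$$\sum_{S\subset B}E_hV(\zeta^S)^2\le C\lambda^2\Big\{\sum_{t\le\tau}\sum_{S\subset B}E_h\,q_t(S,g_S)^2+\kappa\Big\}\le C\lambda^3\kappa K^D.\tag{18}$$

*Step 4: the conditional variance.* We remove the dependence of $F_t$ on time by the Rademacher–Menshov decomposition. If $\tau=0$ there is nothing to prove. Otherwise, hold $\zeta^S_t$ constant after $\tau$, and note that $\zeta_1^S=0$.

For a dyadic integer interval $I=(t,t']$ within $(0,2^{\lceil\log_2N\rceil}]$, put $\zeta_I^S=\zeta_{t'+1}^S-\zeta_{t+1}^S$. Each $\zeta_t^S$ is a sum of at most $C\lambda$ such differences. So, above $S$,

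$$\sup_{t\le\tau}F_t^2\le C\lambda\sum_I\big(E_h[\zeta_I^Sq_{g_S}]\big)^2 .$$

Dyadic intervals of equal length are disjoint, so $\sum_I(\zeta_I^S)^2\le C\lambda V(\zeta^S)^2$.

Apply Lemma 4 with $\nu=\bar\nu_\tau$ and $\mu=\mu_B$. By (10), $\varepsilon^2\mu_B\le\lambda\kappa K^{\alpha/(d+1)-D(\alpha-1)}$. Together with (18), this gives

$$\sum_{t\le\tau}\int F_t^2\,d\nu_t\le C\lambda^6\kappa^2K^{\alpha/(d+1)-\alpha-D(\alpha-2)} .$$

The exponent of $K$ equals

$$-\frac d{d+1}\{d\alpha-2(d-1)\},$$

which is negative because $\alpha>2d/(d+1)>2(d-1)/d$. Since $|F_t|\le\varepsilon$, (15) yields $[\Lambda(B,g)]_N\le C\lambda^6\kappa^2+\lambda^2\varepsilon^2$. By (14),

$$V(\Lambda(B,g))^2\le C\lambda^8\kappa\le\kappa^{2/3}=\delta^2$$

for large $M$. This completes the induction. ∎

### C.5 Completion of the proof

Let $\tilde P$ be the joint law of the parameters and the censored trial. On $\mathcal E$, the prior average of the censored likelihood ratio is at least $1-\delta$. Hence $\tilde P(\mathcal E)\ge(1-\delta)P_0(\mathcal E)\to1$.

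Now fix an active $B$, and condition on $h_*$ and the increments of the strict ancestors of $B$. The conditional average of the likelihood ratio is a product of at most $JM^d+1$ stopped factors $\Lambda$, one for $B$ and one for each active sibling of a cube containing $B$. On $\mathcal E$, this product is at most 2. Thus every nonnegative function $\Psi$ of the data and $g_B$ satisfies

$$\tilde E[\mathbf 1_{\mathcal E}\Psi]\le2\bar E_0\Psi.\tag{19}$$

By (12) and (19), with $\tilde P$-probability tending to one, no pair $(B,g_B)$ is ever exposed.

Let $O$ be the total volume of points $x$ in the cores of active leaves $S$ at which $|\hat f(x)-g_S(x)|\le\phi$. Under $\bar P_0$, the rule $\hat f$ is independent of $h_*$, so $\bar E_0O\le C\phi$. Applying (19) leaf by leaf shows that $O\le\sqrt\phi$ with $\tilde P$-probability tending to one.

When no pair $(B,g_B)$ is exposed, the censored and actual likelihoods coincide. Therefore $O\le\sqrt\phi$ with probability tending to one in the actual experiment as well. On this event,

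$$\mathcal V(f_{opt})-\mathcal V(\hat f)\ge\tfrac12\varepsilon\psi(u_0)\big(2^{-d(J+1)}-\sqrt\phi\big)\ge c\varepsilon .$$

This proves the third term of the lower bound and completes the proof of Theorem 2. ∎
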